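# A Short Proof of the Spectral Bounds for Symmetric Stair Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel trajectory optimizers often solve their block tridiagonal linear systems by preconditioned conjugate gradients. For this purpose Bu and Plancher proposed the symmetric stair preconditioner, and proved that it places all eigenvalues in $(0,1]$. Their proof, like a later one by Yang et al., transports eigenvectors between several matrix splittings. We replace that analysis by the expansion of one square: the preconditioner equals $S+K^TS^{-1}K$, where $S$ is the system matrix and $K$ is the difference of its two stairs. The theorem follows at once. We also recover the convergence of the stair splittings, the eigenpair formulas, and the strict improvement in condition number over the additive stair preconditioner.

## I. Introduction

A robot that plans its motion by direct trajectory optimization solves a sparse linear system at every iteration of the optimizer. The preconditioned conjugate gradient method (PCG) is attractive for these solves on parallel hardware, provided that the preconditioner can also be built and applied in parallel. The symmetric stair preconditioner $\Phi_{sym}$ of Bu and Plancher [1] meets this requirement, and it appears in recent optimal control solvers [2], [3].

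The main theorem of [1], Theorem 4.3 there, concerns any symmetric positive definite (SPD) block tridiagonal matrix $S$. It says that the eigenvalues of $\Phi_{sym}^{-1}S$ are real and lie in $(0,1]$, and that the associated splitting converges. Bu and Plancher deduce that $\Phi_{sym}$ gives a smaller condition number than the additive stair preconditioner.

In this paper we derive that theorem, with no added hypothesis, from the identity

$$\Phi_{sym}=S+(\Psi_r-\Psi_l)^TS^{-1}(\Psi_r-\Psi_l),$$

where $\Psi_l$ and $\Psi_r$ are the left and right stairs of $S$. The whole argument consists of inverting a $2\times2$ block triangular matrix, expanding a square, and reading off a Rayleigh quotient. A second short calculation gives the comparison with the additive preconditioner.

## II. Background and Related Work

### A. Trajectory Optimization and Iterative Solvers

Eliminating the states and controls from the KKT system of a direct method leaves a system for the Lagrange multipliers. Up to sign, and under the usual convexity assumptions, its matrix $S$ is SPD and block tridiagonal [1]. We use nothing else about it.

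PCG requires an SPD preconditioner $\Phi=LL^T$. The matrix $\Phi^{-1}S$ is then similar to the SPD matrix $L^{-1}SL^{-T}$. Following [1, footnote 2], this is the sense in which we call $\Phi^{-1}S$ positive definite (see also the Appendix). Its condition number $\kappa$ is the ratio of its largest eigenvalue to its smallest. A splitting $S=\Phi-P$ is *convergent* if the spectral radius of $\Phi^{-1}P=I-\Phi^{-1}S$ satisfies $\rho(\Phi^{-1}P)<1$.

### B. Parallel Preconditioners

Stair matrices are due to Lu [4], and Li et al. [5] built preconditioners from them. We know of three routes to the spectral theorem for $\Phi_{sym}$.

Bu and Plancher [1] convert eigenvectors of the left splitting into eigenvectors of the right one. From these they construct eigenpairs for the additive preconditioner, prove separately that its eigenvalues are positive, and carry the resulting bound over to $\Phi_{sym}$.

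Yang, Ohtsuka, Plancher, and Jones [6] treat a larger family of preconditioners. They take the bound from block Jacobi rather than from the additive preconditioner, but still import the eigenvector relations of [1]. They also deduce from the spectrum that $\Phi_{sym}$ is itself positive definite.

The shortest route can be assembled from their observation [6, footnote 1] that $\Phi_{sym}$ is the classical two-step block Jacobi preconditioner [7], [8]. One writes $\Phi_{sym}^{-1}S=I-J^2$, where $J$ is the Jacobi iteration matrix, and symmetrizes $J$ to see that its eigenvalues are real and below $1$. Young's $\pm$ pairing [9] bounds them below by $-1$. One then maps them through $1-\mu^2$ and infers the definiteness of $\Phi_{sym}$.

Each route first locates the spectrum of an auxiliary matrix. Our proof of the theorem omits that stage, since it exhibits $\Phi_{sym}-S$ as a Gram matrix. It uses no polynomial representation, eigenvalue pairing, or convergence criterion.

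The devices we use are classical. The odd–even ordering is that of cyclic reduction [10]. Changing the sign of alternate blocks underlies Young's theory and appears in [6, Lemma 2.3]. Completing a square in this way is standard for symmetrized multigrid smoothers [11], and our identity is the block Jacobi case of that computation combined with the sign change. Our contribution is to see that these devices reduce the theorem of [1] to one identity. For the explicit eigenvalue formulas in the subsequent comparison, we do use $J$ and the pairing.

## III. Stair Preconditioners

Let $S$ be SPD and block tridiagonal, with $n\ge2$ block rows and block diagonal part $D$. (For $n=1$, every preconditioner below equals $S$.) The left stair $\Psi_l$ consists of $D$ and the off-diagonal blocks in the even block rows of $S$. The right stair $\Psi_r$ consists of $D$ and those in the odd block rows. The stair splittings are $S=\Psi_l-P_l=\Psi_r-P_r$.

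List the odd-numbered blocks first, in both rows and columns. This permutation preserves symmetry, definiteness, and eigenvalues. It gives $D=\operatorname{diag}(D_o,D_e)$ and

$$S=\begin{bmatrix}D_o&B\\B^T&D_e\end{bmatrix},\qquad \Psi_l=\begin{bmatrix}D_o&0\\B^T&D_e\end{bmatrix},\qquad \Psi_r=\begin{bmatrix}D_o&B\\0&D_e\end{bmatrix}.\tag{1}$$

As principal submatrices of $S$, both $D_o$ and $D_e$ are SPD. Hence

$$\Psi_l^{-1}=\begin{bmatrix}D_o^{-1}&0\\-D_e^{-1}B^TD_o^{-1}&D_e^{-1}\end{bmatrix},\qquad \Psi_r^{-1}=(\Psi_l^{-1})^T.\tag{2}$$

Put $E=\operatorname{diag}(I,-I)$. Multiplying by $E$ on both sides negates the two off-diagonal blocks of a matrix.

Theorem 4.1 needs nothing more. The next two lemmas serve only to compare $\Phi_{sym}$ with the other stair preconditioners.

### A. Eigenvalues of the Stair Splittings

Let $X=-D_o^{-1}B$, $Y=-D_e^{-1}B^T$, and $J=I-D^{-1}S$. Equations 1 and 2 give

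$$\Psi_l^{-1}P_l=\begin{bmatrix}0&X\\0&YX\end{bmatrix},\qquad \Psi_r^{-1}P_r=\begin{bmatrix}XY&0\\Y&0\end{bmatrix},\qquad J=\begin{bmatrix}0&X\\Y&0\end{bmatrix}.\tag{3}$$

Let $\lambda_1,\dots,\lambda_p$ be the nonzero eigenvalues of $YX$. We always count eigenvalues with algebraic multiplicity.

**Lemma 3.1.** *The nonzero eigenvalues of each of $\Psi_l^{-1}P_l$ and $\Psi_r^{-1}P_r$ are $\lambda_1,\dots,\lambda_p$. Those of $J$ are $\pm\sqrt{\lambda_1},\dots,\pm\sqrt{\lambda_p}$.*

*Proof.* The products $XY$ and $YX$ have the same nonzero eigenvalues, with the same multiplicities [12, Theorem 1.3.22]. With Equation 3 this proves the first claim. It also shows that the nonzero eigenvalues of $J^2=\operatorname{diag}(XY,YX)$ are the $\lambda_i$, each listed twice. Since $EJE=-J$, the two square roots of $\lambda_i$ occur equally often in the spectrum of $J$. ∎

### B. Eigenvalues of the Additive Preconditioner

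The additive stair preconditioner is defined by $\Phi_{add}^{-1}=\frac12(\Psi_l^{-1}+\Psi_r^{-1})$.

**Lemma 3.2.** *The matrix $\Phi_{add}^{-1}S$ has the $2p$ eigenvalues $1-\frac12(\lambda_i\pm\sqrt{\lambda_i})$, and any remaining eigenvalues equal $1$.*

*Proof.* The first two matrices in Equation 3 sum to $J+J^2$, so

$$\Phi_{add}^{-1}S=I-\tfrac12(J+J^2).\tag{4}$$

Now apply Lemma 3.1. ∎

## IV. The Symmetric Stair Preconditioner

The symmetric stair preconditioner is defined by $\Phi_{sym}^{-1}=\Psi_l^{-1}+\Psi_r^{-1}-D^{-1}$. Write $\Delta=DE=ED=\operatorname{diag}(D_o,-D_e)$. By Equation 2,

$$\Phi_{sym}^{-1}=\begin{bmatrix}D_o^{-1}&-D_o^{-1}BD_e^{-1}\\-D_e^{-1}B^TD_o^{-1}&D_e^{-1}\end{bmatrix}=\Delta^{-1}S\Delta^{-1}.\tag{5}$$

We now prove the main theorem. Its three numbered claims are those of [1, Theorem 4.3].

**Theorem 4.1.** *Let $S$ be SPD and block tridiagonal. Then $\Phi_{sym}$ is SPD, and the splitting $S=\Phi_{sym}-P$ has $P=K^TS^{-1}K$, where $K=\Psi_r-\Psi_l$. Consequently:*

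1. *The eigenvalues of $\Phi_{sym}^{-1}S$ are real.*
2. *The eigenvalues of $\Phi_{sym}^{-1}P$ are real and nonnegative, and $\rho(\Phi_{sym}^{-1}P)<1$.*
3. *The matrix $\Phi_{sym}^{-1}S$ is positive definite, with all eigenvalues in $(0,1]$.*

*Proof.* By Equation 5, $\Phi_{sym}=\Delta S^{-1}\Delta$, which is SPD. By Equation 1, $K=\Delta-SE$ and $ESE=2D-S$. Therefore

$$K^TS^{-1}K=(\Delta-ES)S^{-1}(\Delta-SE)=\Phi_{sym}-2D+ESE=\Phi_{sym}-S=P.$$

In particular, $P$ is positive semidefinite. If $\Phi_{sym}^{-1}Sv=\mu v$ for a complex vector $v\ne0$, then $Sv=\mu(S+P)v$, so

$$\mu=\frac{v^*Sv}{v^*Sv+v^*Pv}\in(0,1].$$

This proves claims 1 and 3. Claim 2 follows from $\Phi_{sym}^{-1}P=I-\Phi_{sym}^{-1}S$. ∎

The unsubscripted $P$ in [1] can also be read as $P_l$ or $P_r$, and the proof there yields convergence of the stair splittings as well. The next result covers both points.

**Corollary 4.2.** *Every $\lambda_i$ lies in $(0,1)$, so both stair splittings converge. The eigenvalues of $\Phi_{sym}^{-1}S$ other than $1$ are the $1-\lambda_i$, each listed twice. Claim 2 of Theorem 4.1 also holds with $P_l$ or $P_r$ in place of $P$.*

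*Proof.* Since $\Phi_{sym}^{-1}=2\Phi_{add}^{-1}-D^{-1}$, Equation 4 gives

$$\Phi_{sym}^{-1}S=I-J^2.\tag{6}$$

Lemma 3.1 gives the list of eigenvalues, and Theorem 4.1 then forces $0<\lambda_i<1$.

The second block row of $P_l$ is zero, and $\Phi_{sym}^{-1}$ has the same first block column as $\Psi_l^{-1}$. Thus $\Phi_{sym}^{-1}P_l=\Psi_l^{-1}P_l$. Exchanging odd and even gives $\Phi_{sym}^{-1}P_r=\Psi_r^{-1}P_r$. The last claim now follows from Lemma 3.1. ∎

It remains to compare the two preconditioners, as in [1, Equations 42–44]. If $S=D$, both equal $S$, so strict inequalities require $S\ne D$.

**Corollary 4.3.** *Suppose $S\ne D$. Then $p\ge1$. If $\lambda_1$ is the largest $\lambda_i$, then for every $i$,*

$$\lambda_{\max}(\Phi_{sym}^{-1}S)\le1<1+\tfrac12\big(\sqrt{\lambda_i}-\lambda_i\big)\le\lambda_{\max}(\Phi_{add}^{-1}S)\le\tfrac98,\tag{7}$$

$$\lambda_{\min}(\Phi_{sym}^{-1}S)=1-\lambda_1>1-\tfrac12\big(\lambda_1+\sqrt{\lambda_1}\big)=\lambda_{\min}(\Phi_{add}^{-1}S)>0.\tag{8}$$

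*In particular, $\kappa(\Phi_{sym}^{-1}S)<\kappa(\Phi_{add}^{-1}S)$.*

*Proof.* Since $B\ne0$, we have $\operatorname{tr}(YX)=\|D_o^{-1/2}BD_e^{-1/2}\|_F^2>0$, so $p\ge1$. Lemma 3.2 and Corollary 4.2 list both spectra. Equations 7 and 8 follow because every $\lambda\in(0,1)$ satisfies $\lambda<\sqrt\lambda<1$ and $\sqrt\lambda-\lambda\le\frac14$. ∎

## V. Numerical Example

Bu and Plancher measured a 33–34% reduction in condition number, relative to $\Phi_{add}$, on three robotics problems. We ran no new experiments, but a model problem shows how this figure can arise. With $s=\sqrt{\lambda_1}$, Equation 8 gives

$$\frac{\kappa(\Phi_{add}^{-1}S)}{\kappa(\Phi_{sym}^{-1}S)}=\frac{\lambda_{\max}(\Phi_{add}^{-1}S)}{\lambda_{\max}(\Phi_{sym}^{-1}S)}\cdot\frac{2(1+s)}{2+s}.\tag{9}$$

Take $S=\operatorname{tridiag}(-1,2,-1)$ of order $n$, with scalar blocks and $n+1$ divisible by $6$. For $k=1,\dots,n$, the vector with entries $\sin\frac{jk\pi}{n+1}$ is an eigenvector of $J$ with eigenvalue $\cos\frac{k\pi}{n+1}$. These eigenvalues include $0$ and $-\frac12$, so by Equations 4, 6, and 7 the first factor in Equation 9 is exactly $\frac98$. The second factor tends to $\frac43$ as $n$ grows. The ratio therefore tends to $\frac32$, which is a reduction of one third.

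| $n$ | $\kappa(\Phi_{add}^{-1}S)$ | $\kappa(\Phi_{sym}^{-1}S)$ | Reduction |
|---|---|---|---|
| 5 | 5.86 | 4.00 | 31.7% |
| 11 | 22.26 | 14.93 | 32.9% |
| 23 | 87.92 | 58.70 | 33.2% |

## VI. Conclusion and Future Work

The symmetric stair preconditioner exceeds $S$ by an explicit Gram matrix, and this fact alone gives its admissibility for PCG and its spectral bounds. Our proofs use only the form of Equation 1. They therefore allow singular coupling blocks, blocks of unequal size, and any bipartite coupling between blocks, such as a tree. Whether the preconditioner is competitive in practice on such problems remains to be tested.

## VII. Appendix

**Eigenvectors.** The eigenvector formulas that [1] uses as intermediate steps can be read from Equation 3. Let $(x,y)$, split into odd and even parts, be an eigenvector of $\Psi_l^{-1}P_l$ with eigenvalue $\lambda\neq0$. Then $Xy=\lambda x$ and $YXy=\lambda y$, so $Yx=y$ and both parts are nonzero. Substitution shows that:

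- $(\lambda x,y)$ is an eigenvector of $\Psi_r^{-1}P_r$ with eigenvalue $\lambda$.
- $(\pm\sqrt\lambda\,x,y)$ is an eigenvector of $J$ with eigenvalue $\pm\sqrt\lambda$, and hence of $\Phi_{add}^{-1}S$ with eigenvalue $1-\frac12(\lambda\pm\sqrt\lambda)$.
- $(x,0)$ and $(0,y)$ are eigenvectors of $J^2$ with eigenvalue $\lambda$, and hence of $\Phi_{sym}^{-1}S$ with eigenvalue $1-\lambda$.

A null vector $(0,y)$ of $\Psi_l^{-1}P_l$, or $(x,0)$ of $\Psi_r^{-1}P_r$, is a null vector of $J$. Both preconditioned matrices therefore fix it.

**The meaning of definiteness.** Claim 3 of Theorem 4.1 cannot be read as positivity of the Euclidean form $v^T\Phi_{sym}^{-1}Sv$. In the original ordering, with scalar blocks, take

$$S=\begin{bmatrix}2&-1&0\\-1&2&-6\\0&-6&72\end{bmatrix},\qquad v=\begin{bmatrix}1\\0\\1\end{bmatrix}.$$

The leading minors of $S$ are $2$, $3$, and $144$, so $S$ is SPD. However, $J^2v=(\frac74,0,\frac7{24})^T$, and Equation 6 gives $v^T\Phi_{sym}^{-1}Sv=-\frac1{24}$.
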